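# A Short Proof of the Best-Candidate Guarantee for UQ-Guided Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping in hyperparameter optimization (HPO) can discard the best candidate. For their uncertainty quantification (UQ) guided scheme, Liu, Zhang, Guan, and Shen state that a sufficient round budget returns the best candidate with probability above $(1-mc)(1-c)$, where $m$ is the number of rounds and $c$ is a tolerance. This paper proves that theorem with one Gaussian tail estimate, one product of independent probabilities, and one union bound. The budget condition is the same, and the bound improves to $1-mc$. A separate argument shows that the original bound holds without the independence between candidates that the original proof uses.

## 1 Introduction

HPO for iterative learners compares candidates before their training has converged. Successive Halving [5, 7] drops a fixed fraction of them in each round. The UQ-guided scheme of Liu et al. [9] lets the estimated uncertainty decide how many to drop. Its main guarantee, Theorem 1 of [9], bounds from below the probability of returning the best candidate.

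The published argument, the only one we know, has four steps:

1. Bound each pairwise ranking error by a product of two Chebyshev bounds.
2. Multiply the pairwise success probabilities.
3. Track the survival of the best candidate by a telescoping sum.
4. Multiply by a factor for the final selection.

It needs additions to be complete. The product in step 1 bounds the chance that both estimates are far off, although one bad estimate can reverse a ranking. The events in step 2 share the best candidate's estimate, so multiplying them requires a correlation inequality. Step 4 also multiplies events that need not be independent.

This paper compares each estimate with a *fixed threshold*. Every event then concerns a single candidate, so no correlation inequality is needed. One event per round covers both survival and final selection, which removes the recursion and the last step. The whole proof consists of Equations 3.2–3.4 and the paragraph in Appendix C.1. The remaining results examine the hypotheses and are not used in that proof.

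## 2 Background and Related Work

**Early Stop Mechanisms.** Separating candidates by half their gap is standard in best-arm identification [2, 5], as is a union bound over rounds [7]. Both devices also appear in [9]. Hennig et al. [4] use a union bound over rounds for a prior-guided method with a fixed elimination rate.

**Ranking and Selection.** Product lower bounds for the probability of correct selection are classical; see [1]. They usually rest on the inequalities of Kimball [8] or Slepian [11], which could justify step 2 above. We use neither. Our only analytic input is the elementary Mills bound [3], which we derive below. Our contribution is the observation that this bound leaves enough room to obtain the product in [9] from fixed thresholds.

**Sequential Estimation.** Successive least squares estimates have a Brownian covariance structure, a basic fact in group sequential analysis [6]. Appendix B applies it to the UQ-guided scheme.

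## 3 Threshold Analysis of UQ-Guided Hyperparameter Optimization

This section describes the scheme and its error model, derives the threshold bound, and states the guarantees.

### 3.1 Scheme and Uncertainty Model

We follow [9, Section 3.4 and Appendix C.1]. There are $n\ge2$ candidates. Candidate $i$ has an infinite sequence of loss estimates $\ell_{i,t}$, of which training reveals an initial part. The sequences converge almost surely to constants $\nu_1<\nu_2\le\dots\le\nu_n$. Their errors satisfy

$$X_{i,t}=\ell_{i,t}-\nu_i\sim\mathcal N(0,f(t)^2),$$

where $f$ is positive and nonincreasing.

Given a total budget $B$ and a round budget $R\le B$, the scheme runs $m=\lfloor B/R\rfloor$ rounds, starting with all candidates. In round $k$, each member of the surviving set $S_k$ receives $\lfloor R/|S_k|\rfloor$ more epochs, reaching epoch $t_k$. The scheme sorts the survivors by increasing $\ell_{i,t_k}$ and keeps a nonempty initial segment. After round $m$ it returns the first-ranked survivor. Let $P$ be the probability that this is candidate 1.

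In [9], a confidence curve determines the length of the segment. We allow any rule based on the observations so far.

**Assumption 1.** *For each round $k$, the standardized errors $Z_{i,k}=X_{i,t_k}/f(t_k)$, $1\le i\le n$, are (a) standard normal and (b) mutually independent.*

The original proof uses both parts: (a) when it applies the error law at each round's evaluation epoch, and (b) when it multiplies probabilities across candidates. No independence between rounds is assumed.

### 3.2 Separation by Fixed Thresholds

Fix a tolerance $c\in(0,1)$. For a positive integer $T$ and $i\ge2$, write

$$\Delta_i=\nu_i-\nu_1,\qquad x_i=\frac{\Delta_i}{2f(T)},\qquad a_i=x_i^{-4}=\left(\frac{4f(T)^2}{(\nu_i-\nu_1)^2}\right)^2.$$

Call $T$ *admissible* if it satisfies the condition of [9],

$$\prod_{i=2}^n(1-a_i)>1-c,\tag{3.1}$$

with all factors positive. Appendix A explains why this convention is needed. Take an admissible $T$ and $R>nT$. Then $t_k\ge T$, so $f(t_k)\le f(T)$ in every round.

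**Tail estimate.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. For $x>0$,

$$Q(x)\le\int_x^\infty\frac yx\,\phi(y)\,dy=\frac{\phi(x)}x\le\frac1{2x^4}.\tag{3.2}$$

The last step holds because $x^3\phi(x)$ is largest at $x=\sqrt3$, where it equals $\sqrt{27/(2\pi e^3)}<1/2$.

**Threshold event.** Define

$$G_k=\{Z_{1,k}<x_2\}\cap\bigcap_{i=2}^n\{Z_{i,k}>-x_i\}.$$

On $G_k$, candidate 1 has the strictly smallest estimate, since for every $i\ge2$,

$$\ell_{1,t_k}<\frac{\nu_1+\nu_2}2\le\frac{\nu_1+\nu_i}2<\ell_{i,t_k}.\tag{3.3}$$

Assumption 1 and Equation 3.2 give

$$\Pr(G_k)\ge\Big(1-\frac{a_2}2\Big)\prod_{i=2}^n\Big(1-\frac{a_i}2\Big)\ge\prod_{i=2}^n\Big(1-\frac{a_i}2\Big)^2\ge\prod_{i=2}^n(1-a_i)>1-c.\tag{3.4}$$

### 3.3 Theoretical Guarantees

A union bound now gives Theorem 1 of [9]. Proofs are in Appendix C.

**Theorem 1.** *For every $c\in(0,1)$, an admissible $T$ exists. Under Assumption 1, for every admissible $T$ and all $B\ge R>nT$, the best candidate is returned with probability*

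$$P>\Big(1-\Big\lfloor\frac BR\Big\rfloor c\Big)(1-c).\tag{3.5}$$

*Moreover, $P>1-\lfloor B/R\rfloor c$.*

Candidates that share a validation set may have dependent errors. The original bound survives any such dependence, even without joint normality.

**Theorem 2.** *Under Assumption 1(a) alone, Equation 3.5 holds for every admissible $T$ and all $B\ge R>nT$.*

Theorems 1 and 2 cover *every* admissible $T$, which is how [9] applies its theorem in its Corollary 6. The printed statement can also be read as asserting only that *some* $T$ works. That reading needs neither part of Assumption 1.

**Theorem 3.** *Without Assumption 1, for every $c\in(0,1)$ there is an admissible $T$ such that $P>1-c$ whenever $B\ge R>nT$. In particular, Equation 3.5 holds for this $T$.*

**Example 4.** Let $f(t)=1/t$, $0<\delta<1/n$, and $T=\lceil 2/(\Delta_2\delta^{1/4})\rceil$. Every $a_i$ is at most $\delta$, so $T$ is admissible for $c=n\delta$. With $B=R>nT$, Theorem 1 gives $P>1-n\delta$. This recovers the budget in [9, Corollary 6] for this $f$, without the factor $2^{1/4}$ in its proof.

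## 4 Conclusion

Fixed thresholds reduce the main guarantee for UQ-guided HPO to a tail estimate, a product, and a union bound. They keep the original budget condition and give a better probability bound. Independence between candidates shortens the proof, but the original bound does not need it.

Like the original argument, ours does not use the particular rule for choosing the number of survivors. At that generality, a guarantee for every admissible $T$ needs some link between the errors and the evaluation epochs, such as Assumption 1(a); see Example 6. We do not determine whether the particular balancing rule of [9] makes such a link unnecessary.

## A Method Details

**Range of $c$.** The statement in [9] says only $c>0$. For $c=1$ its lower bound is zero, and for $c>1$ the bound exceeds one when $m$ is large. Hence we take $c<1$.

**Positive factors.** The statement is false if Equation 3.1 may have negative factors. Take limits $(0,1,1)$, independent errors, $f(t)=1/t$, $T=1$, and $B=R=4$. The product is $225$, which exceeds $1-c$ for every $c>0$. But $P$ is a fixed number below one, so $P>(1-c)^2$ fails for small $c$.

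**Rounding.** If fractional epochs are allowed, the floor in $\lfloor R/|S_k|\rfloor$ can be dropped and $T$ can be real. Theorems 1 and 2 use only $t_k\ge T$.

**Counting rounds.** The budget pays for $m$ rounds, but the indices in [9, Appendix C.1] can also be read as allowing one further comparison. Suppose its errors satisfy Assumption 1 and are independent of the earlier rounds, as the factorization in Equation C.3 there treats them. Then $G_{m+1}$ multiplies our bound $1-mc$ by $1-c$, giving Equation 3.5 again. Theorems 3 and 5 allow any number of comparisons.

**When Assumption 1 holds.** Part (a) holds for a deterministic schedule. It also holds for any adaptive rule if the error vectors at distinct epochs are independent. Indeed, $\{t_k=t\}$ is determined before epoch $t$, so conditioning on it leaves the law of the errors at epoch $t$ unchanged. In both cases, (b) follows if the candidates' errors are independent at each fixed epoch.

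## B More Theoretical Analysis

Estimates fitted to a whole loss history are correlated over time, so an adaptive schedule may violate Assumption 1(a). Nevertheless, the same thresholds handle the weighted least squares estimator of [9, Section 3.2], in the idealized form with known variances and separately fitted candidates.

Suppose the raw losses are $h_t^\top\beta_i+\epsilon_{i,t}$. The vectors $h_t$ are deterministic, and the noises $\epsilon_{i,t}\sim\mathcal N(0,\sigma_t^2)$ are mutually independent with known $\sigma_t>0$. Let $\nu_i=w^\top\beta_i$ for a fixed $w\ne0$. Let $\ell_{i,t}=w^\top\hat\beta_{i,t}$, where $\hat\beta_{i,t}$ is fitted to epochs $s\le t$ with weights $\sigma_s^{-2}$. Put

$$M_t=\sum_{s\le t}\sigma_s^{-2}h_sh_s^\top,\qquad f(t)^2=w^\top M_t^{-1}w.$$

**Theorem 5.** *In this model, suppose $M_T$ is invertible, $T$ is admissible, and $B\ge R>nT$. Then $P>(1-c)^2$ for any number of rounds. In particular, Equation 3.5 holds.*

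For arbitrary dependence over time, the laws at fixed epochs are not enough.

**Example 6.** Let $n$ be large, $T=1$, $R=n!$, $B=2R$, and $f(t)=\min(1,R/t)$. Take $\nu_1=0$, $\nu_2=4$, and $\nu_i=n$ for $i\ge3$. The product in Equation 3.1 tends to $15/16$, so $T$ is admissible for $c=0.1$. Equation 3.5 would give $P>0.72$.

If $j\in\{2,\dots,n\}$ candidates survive round 1, the second evaluation is at $t(j)=R/n+R/j$. These epochs are distinct and lie in $(t_1,R]$. Let $U$ be uniform on $(0,1)$ and let $Y_2,\dots,Y_n$ be standard normal, all independent. Set $X_{i,t}=f(t)Y_i$ for $i\ge2$. Set $X_{1,t}=f(t)\Phi^{-1}(U)$, except that

$$X_{1,t(j)}=\Phi^{-1}\left(\Big(U+\frac{n-j}{n-1}\Big)\bmod1\right).$$

The error sequences are independent, converge to zero, and have the required law at each fixed epoch.

Let the rule keep $2+\lfloor(n-1)\Phi(\ell_{1,t_1})\rfloor$ candidates. Since $\Phi(\ell_{1,t_1})=U$, this forces $\ell_{1,t_2}\ge\Phi^{-1}(1-\frac1{n-1})$, which tends to infinity. Candidate 2 is among the first two in round 1 with probability at least $1-nQ((n-4)/\sqrt2)$, and its estimate in round 2 is still $4+Y_2$. Therefore $P\to0$ as $n\to\infty$.

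## C Proofs

### C.1 Proof of Theorem 1

*Proof.* The errors converge to zero and have law $\mathcal N(0,f(t)^2)$, so $f(t)\to0$. Hence every sufficiently large $T$ is admissible. Now fix any admissible $T$ and $R>nT$. By Equation 3.3, on $G_1\cap\dots\cap G_m$ candidate 1 ranks first in every round and is returned. Equation 3.4 and the union bound give $P>1-mc$. This implies Equation 3.5 when $mc\le1$. When $mc>1$, the right side of Equation 3.5 is negative. $\square$

### C.2 Proof of Theorem 2

*Proof.* Suppose $c\le1/2$. Every partial product in Equation 3.1 then exceeds $1/2$. The union bound and Equation 3.2 give

$$1-\Pr(G_k)\le a_2+\frac12\sum_{i=3}^na_i\le\sum_{i=2}^na_i\prod_{2\le j<i}(1-a_j)=1-\prod_{i=2}^n(1-a_i)<c.$$

We conclude as in Appendix C.1.

If $c>1/2$ and $m\ge2$, the claimed bound is negative. It remains to treat $c>1/2$ and $m=1$. Choose $u>0$ with $Q(u)=1-c$, and put $v=u+1$ and $s=\sum_{i\ge2}a_i$. Then

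$$e^{-s}\ge\prod_{i=2}^n(1-a_i)>Q(u)>\int_u^v\phi(y)\,dy>\phi(v),$$

so $s<1+v^2/2<e^{2v}/2$. For $y\ge u$, the inequalities $x_i>1$ and $x_i^2\le e^{x_i^2-1}$ give

$$\phi(y+2x_i)=\phi(y)e^{-2x_iy-2x_i^2}\le a_ie^{-2v}\phi(y).$$

Integrating yields $Q(u+2x_i)\le a_ie^{-2v}Q(u)$.

Suppose $Z_{1,1}<-u$ and $Z_{i,1}>-u-2x_i$ for all $i\ge2$. Then $X_{1,t_1}-X_{i,t_1}<2x_if(t_1)\le\Delta_i$, so candidate 1 is returned. Thus

$$P\ge Q(u)-\sum_{i=2}^nQ(u+2x_i)\ge(1-c)(1-se^{-2v})>\frac{1-c}2>(1-c)^2.\qquad\square$$

### C.3 Proof of Theorem 3

*Proof.* Let $A_T$ be the event that $\ell_{1,t}<\ell_{i,t}$ for all $i\ge2$ and $t\ge T$. These events increase with $T$. Their union has probability one, because the sequences converge and $\nu_1$ is the unique smallest limit. Choose $T$ large enough to be admissible and to satisfy $\Pr(A_T)>1-c$. If $R>nT$, candidate 1 is returned on $A_T$. $\square$

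### C.4 Proof of Theorem 5

*Proof.* For $t\ge T$, the least squares formula gives

$$X_{i,t}=w^\top M_t^{-1}\sum_{s\le t}\sigma_s^{-2}h_s\epsilon_{i,s}.$$

These centered Gaussian sequences are independent across candidates. For $T\le t\le t'$,

$$\operatorname{Cov}(X_{i,t},X_{i,t'})=w^\top M_t^{-1}M_tM_{t'}^{-1}w=f(t')^2.$$

Since $M_t$ is nondecreasing, $f$ is nonincreasing. Each sequence therefore has the law of $(W(f(t)^2))_{t\ge T}$, where $W$ is standard Brownian motion.

The reflection principle [10] states that $\Pr(\max_{0\le r\le b^2}W(r)\ge y)=2Q(y/b)$ for $b,y>0$. Together with symmetry and Equation 3.2, it gives

$$\Pr\Big(\sup_{t\ge T}X_{1,t}\ge\frac{\Delta_2}2\Big)\le a_2,\qquad\Pr\Big(\inf_{t\ge T}X_{i,t}\le-\frac{\Delta_i}2\Big)\le a_i\quad(i\ge2).$$

Outside these $n$ independent events, the inequalities of Equation 3.3 hold at every epoch $t\ge T$. Hence

$$P\ge(1-a_2)\prod_{i=2}^n(1-a_i)>(1-c)^2\ge(1-mc)(1-c).\qquad\square$$
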